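\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Hearing Disorder: Sharp Rate-Distortion Asymptotics for Unordered
Data from Smooth Densities on Convex Bodies in Dimensions One to Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of $n$ points is often wanted only as a set. It is then natural to
compare it with a reproduction by the total squared error of the best
matching. This paper finds the asymptotics of the resulting distortion-rate
function $D_n(R)$ for i.i.d.\ points in dimension $d\le3$, when the density
$f$ is smooth and positive on a smooth convex body $\Omega$ or is uniform on a
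box. At every rate $R=o(n)$, the reduction $D_n(0)-D_n(R)$ is given by reverse
waterfilling on the reciprocal Neumann eigenvalues of the $f$-weighted
Laplacian. The error is $o(1)$ for $d\le2$ and $o((1+R)^{1/3})$ for $d=3$,
although $D_n(0)$ diverges for $d\ge2$. At rates proportional to $n$ there is
a Zador-type formula with one universal function, which is not evaluated. In
the plane the two results combine to give
$D_n(R)=\frac1{4\pi}\int_\Omega\log(\gamma_2n|\Omega|f/R)\,dx+o(1)$
whenever $R\to\infty$ and $R=o(n)$, where $\gamma_2$ is a universal constant.
\end{abstract}

\begin{IEEEkeywords}
exchangeability, Fisher information, multisets, optimal matching, point
clouds, rate-distortion theory, reverse waterfilling
\end{IEEEkeywords}

\bigskip
\noindent``Can one hear the shape of a drum?''
\hspace*{\fill}\emph{--- Mark Kac, 1966~\cite{Kac}}

\section{Introduction}
What is the first bit of a description of a million raindrops worth? Let the
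drops fall independently and uniformly on a unit square. The destination draws
a million dots, and it is charged the total squared distance in the best
pairing of dots with drops. With no description, the charge grows without
bound as the number of drops increases. We will see that a rate of one bit per
shower lowers it by an amount that tends to exactly $1/\pi^2$. The values of
the later bits spell out the vibration frequencies of the square.

Lossy coding of unordered data was formulated by Varshney and
Goyal~\cite{VG}. They showed that, for many scalar sources, the distortion
\emph{per letter} of a large multiset vanishes at zero rate. They therefore
turned to multisets of a fixed size, observed that the rate-distortion
function is hard to obtain, and gave bounds and high-rate approximations.
Koliander, Schuhmacher, and Hlawatsch~\cite{KSH} developed upper and lower
bounds for finite point processes in $\mathbb R^d$. These works leave open how
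the \emph{total} distortion of a large multiset trades against rate. We answer
this question for regular sources in dimensions one, two, and three.

The answer can be guessed from the theory of random matching that began
with~\cite{AKT}. Caracciolo, Lucibello, Parisi, and Sicuro~\cite{CLPS}
proposed replacing the matching cost by a negative Sobolev norm, and this idea
gives the leading term of the planar cost~\cite{AST,AGT}. Under that
replacement a sample resembles independent Gaussian variables with variances
$1/\lambda_k$, where the $\lambda_k$ are Laplace eigenvalues. One would then
apply reverse waterfilling~\cite{Berger}. For a water level $\theta>0$, put
\begin{equation}
\label{eq:water}
R_*(\theta)=\frac12\sum_{k\ge1}\log^+\frac1{\theta\lambda_k},
\qquad
G(R_*(\theta))=\sum_{k\ge1}\Bigl(\frac1{\lambda_k}-\theta\Bigr)^+ .
\end{equation}
The guess is that rate $R$ lowers the distortion by $G(R)$.

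There is good reason to distrust this guess. For $d\ge2$ the Gaussian model
has infinite distortion at every rate. The true distortion depends on the
arrangement of neighboring points, where the linearization fails. In three
dimensions this microscopic contribution has order $n^{1/3}$, while the value
of a bit has order one. Moreover, a converse must cover every possible
reproduction, however irregular. Our main result is that the guess is
nevertheless correct at all sublinear rates. The proof does not approximate
the distortion. It identifies the \emph{rate} of an optimal test channel at
each slope, using only the conditions for optimality.

\subsection{Notation and Formalism}
Throughout, $d\in\{1,2,3\}$ and $\Omega\subset\mathbb R^d$ is a compact convex
set of volume $|\Omega|>0$. The letters $X=(X_1,\ldots,X_n)$ are i.i.d.\ with
parent distribution $\mu=f\,dx$ on $\Omega$. We call the source
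\emph{regular} if either
\begin{itemize}
\item $\partial\Omega$ is $C^\infty$, and $f$ is $C^\infty$ and strictly
positive on $\Omega$; or
\item $\Omega$ is a rectangular box and $f$ is constant.
\end{itemize}
All sources in this paper are regular. Let $0=\lambda_0<\lambda_1\le\cdots$
be the Neumann eigenvalues of $g\mapsto-f^{-1}\operatorname{div}(f\nabla g)$,
with eigenfunctions $\varphi_k$ orthonormal in $L^2(\mu)$. Sums over $k$ start
at $k=1$. Write $\sigma_k=\lambda_k^{-1/2}$ and
$e_k=\sigma_k\nabla\varphi_k$, so that $\int|e_k|^2d\mu=1$.

A reproduction $Y$ is any multiset of $n$ points of $\mathbb R^d$. The
distortion and the distortion-rate function are
\[
F(x,y)=\min_\pi\sum_{i=1}^n|x_i-y_{\pi(i)}|^2,
\qquad
D_n(R)=\inf\{\E F(X,Y):I(X;Y)\le R\},
\]
where $\pi$ ranges over permutations. Neither rate nor distortion is divided
by $n$, and rates are in nats. Projection onto $\Omega$ cannot increase $F$,
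so optimal reproductions may be taken in $\Omega$.

The function $D_n$ is the limit of performance in coding many independent
multisets, which is the fixed-size problem of~\cite{VG}. A single multiset can
be coded to the same distortion by a prefix code of expected length
$R+O(\log(R+2))$ nats~\cite{LEG}. Thus our asymptotic laws with $R\to\infty$
also govern variable-length coding of one multiset.

The letters $C$ and $c$ denote positive constants that depend only on $\Omega$
and $f$. For a random variable $V$, $\|V\|=(\E V^2)^{1/2}$.

\subsection{Outline}
Section~\ref{sec:channel} records the properties of optimal test channels.
Section~\ref{sec:modes} shows that such a channel rarely moves a point far,
and deduces that each eigenmode nearly obeys the Gaussian waterfilling
relations. Section~\ref{sec:info} expresses the mutual information through
these modes. The main theorems are in Section~\ref{sec:sublinear}.
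Section~\ref{sec:linear} treats linear rates and derives explicit laws in each
dimension. Section~\ref{sec:end} discusses related work and limitations, and
summarizes.

\section{Optimal Test Channels}
\label{sec:channel}

\subsection{Facts about the Parent Distribution}
We use four classical facts. For a box they follow from the cosine basis and
reflection.
\begin{enumerate}
\item[(P1)] Weyl's law~\cite{Agmon}: for some $a>0$,
$N(\lambda):=\#\{k\ge1:\lambda_k\le\lambda\}
=c_d|\Omega|\lambda^{d/2}+O(\lambda^{d/2-a})$ as $\lambda\to\infty$, where
$c_1=1/\pi$, $c_2=1/(4\pi)$, $c_3=1/(6\pi^2)$. In particular,
$N(\lambda)\le C\lambda^{d/2}$ for all $\lambda>0$.
\item[(P2)] Elliptic regularity~\cite{Taylor}: the $\varphi_k$ are smooth on
$\Omega$, and $\|\sum_k b_k\varphi_k\|_{H^j(\Omega)}^2\le
C\sum_k\lambda_k^jb_k^2$ for $0\le j\le4$.
\item[(P3)] For $t\le1$, the Neumann heat semigroup $P_t$ has a symmetric
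Markov kernel $k_t\le Ct^{-d/2}$ with respect to $\mu$~\cite{Davies}, and
$|\nabla P_tg|\le CP_t|\nabla g|$~\cite{Wang}.
\item[(P4)] The measure $\mu^{\otimes n}$ satisfies a logarithmic Sobolev
inequality with a constant independent of $n$~\cite{BGL}.
\end{enumerate}
For a positive Lipschitz probability density $p$ relative to $\mu$, let
$\Ent(p)=\int p\log p\,d\mu$. Entropy is dissipated along $P_t$ at the rate of
the Fisher information, so (P3) gives, for $t\le1$,
\begin{equation}
\label{eq:smooth}
0\le\Ent(p)-\Ent(P_tp)\le Ct\int\frac{|\nabla p|^2}{p}\,d\mu .
\end{equation}
Next, apply (P2) and the inequality
$\|g\|_\infty\le C\|g\|_{L^2}^{1-d/4}\|g\|_{H^2}^{d/4}$ to unit linear
combinations of the $e_k$ and to their derivatives. This gives, for all
$x\in\Omega$ and $\lambda>0$,
\begin{equation}
\label{eq:local}
\sum_{\lambda_k\le\lambda}|e_k(x)|^2\le C\lambda^{d/2},
\qquad
\sum_{\lambda_k\le\lambda}|\nabla e_k(x)|^2\le C\lambda^{1+d/2}.
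\end{equation}

\subsection{Conditions for Optimality}
For $\theta>0$, define
\[
\Lambda_n(\theta)=\min\{\E F(X,Y)+2\theta I(X;Y)\}.
\]
For a distribution $\nu$ on reproductions in $\Omega$, put
\[
\Xi_\nu(x)=\int e^{-F(x,y)/2\theta}\,\nu(dy),
\qquad
q_\nu(x,y)=e^{-F(x,y)/2\theta}/\Xi_\nu(x).
\]
The standard optimality conditions~\cite{Berger,Csiszar} for a continuous
distortion on compact alphabets say the following. The minimum is attained,
and
\begin{equation}
\label{eq:dual}
\Lambda_n(\theta)=\min_\nu\E[-2\theta\log\Xi_\nu(X)] .
\end{equation}
The output distribution $\nu$ of any optimal channel attains this minimum, and
$(X,Y)$ has density $q=q_\nu$ with respect to $\mu^{\otimes n}\otimes\nu$.
Perturbing $\nu$ toward a point mass shows that
\begin{equation}
\label{eq:KT}
\int q(x,y')\,\mu^{\otimes n}(dx)\le1\quad\text{for every reproduction }y'.
\end{equation}
By projection, this includes reproductions with points outside $\Omega$.

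Choose any optimal channel for each $\theta$, and call its rate $I_n(\theta)$.
Since $2I_n(\theta)$ is a supergradient of the concave function $\Lambda_n$,
the function $I_n$ is nonincreasing and
\begin{equation}
\label{eq:integral}
\Lambda_n(\theta)-\Lambda_n(\tau)=2\int_\tau^\theta I_n(s)\,ds .
\end{equation}

The density $q$ is positive, Lipschitz, and symmetric in $x$. In particular,
the letters are exchangeable given $Y$. Let $\hat X_i$ be the point of $Y$
matched to $X_i$. It is almost surely unique, because distinct arrangements of
$y$ tie only on hyperplanes. Define the displacements, the scores, and their
energies by
\[
u_i=X_i-\hat X_i,\qquad s_i=\nabla_{x_i}\log q(X,Y),\qquad
D=\E\sum_i|u_i|^2,\qquad J=\E\sum_i|s_i|^2 .
\]
Conditioning on $Y$ reveals the reproduction points but not the matching.

\begin{lemma}
\label{lem:opt}
An optimal channel has the following properties.
\begin{enumerate}
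\item[(a)] $\theta s_i=\E[u_i\mid X]-u_i$. Hence $\E[s_i\mid X]=0$ and
$J\le D/\theta^2$.
\item[(b)] $\E[\varphi_k(X_i)-\sigma_ke_k(X_i)\cdot s_i\mid(X_j)_{j\ne i},Y]=0$.
\item[(c)] For any continuous vector field $g$ on $\Omega$, the sum
$W=\sum_iu_i\cdot g(\hat X_i)$ satisfies $\E[W\mid Y]=0$ and
$\E[W^2\mid Y]\le\theta\sum_i|g(\hat X_i)|^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (a) follows by differentiating $\log q$, since $\nabla_{x_i}F=2u_i$
almost everywhere. Part (b) is the identity
$\int\nabla\varphi_k\cdot\nabla q\,d\mu=\lambda_k\int\varphi_kq\,d\mu$ in the
variable $x_i$. For (c), let $Y'$ be obtained by moving each point $y$ of $Y$
to $y+\beta g(y)$. Keeping the old matching gives
$F(X,Y')\le F(X,Y)-2\beta W+\beta^2\sum_i|g(\hat X_i)|^2$. The last sum is a
function of $Y$, so \eqref{eq:KT} yields
\[
\E[e^{\beta W/\theta}\mid Y]\le
\exp\Bigl(\frac{\beta^2}{2\theta}\sum_i|g(\hat X_i)|^2\Bigr)
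\qquad(\beta\in\mathbb R).
\]
Expand both sides to second order at $\beta=0$.
\end{IEEEproof}

\subsection{Scales}
Let $h=n^{-1/d}$ be the typical spacing of the letters. Quantizing to cubes of
side $h$ gives an alphabet of size $O(n)$, which has $e^{O(n)}$ types of
length $n$. Sending the type, as in~\cite{VG}, shows that
\begin{equation}
\label{eq:type}
\Lambda_n(\theta)\le Cn(h^2+\theta),
\qquad\text{so}\qquad I_n(\theta)\le Cn\quad\text{for }\theta\ge h^2 .
\end{equation}

From here through the proof of Theorem~\ref{thm:main}, fix
$\theta\in[h^2,\sqrt n]$ and its optimal channel. Set
\[
T=\theta/h^2,\qquad \omega=\theta^{-d/2}=nT^{-d/2},\qquad
\alpha=\frac2{d+3/2},\qquad t=h^2T^\alpha,
\]
and put $a_k=\theta\lambda_k$ and $w_k=e^{-2t\lambda_k}$. For $d=1,2,3$ we
have $\alpha=4/5,\,4/7,\,4/9$, and always $h^2\le t\le1$. The modes above the
water level are those with $a_k<1$, and there are at most $C\omega$ of them.

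Our estimates will involve
\[
K=\max\Bigl\{1,\ \sup_{h^2\le\tau\le\sqrt n}\tau^{d/2}I_n(\tau)\Bigr\}.
\]
This number is finite by \eqref{eq:type}. Only at the end will we learn that
it is bounded in $n$, so no constant $C$ is allowed to depend on it. By
\eqref{eq:integral} and \eqref{eq:type},
\begin{equation}
\label{eq:second}
\theta^2J\le D\le\Lambda_n(\theta)
\le CKnh^2\Bigl(1+\int_1^Ts^{-d/2}ds\Bigr)\le CKnh^2T^{(3-d)/4}.
\end{equation}

\section{Separating Modes and Displacements}
\label{sec:modes}

\subsection{Long Displacements}
In an optimal matching, a long displacement forces the source points near its
midpoint to move far as well. This is the mechanism behind $L^\infty$
estimates in optimal transport~\cite{BJR}. Here it has a consequence for
coding. Long displacements come in crowds, and a crowd can be corrected with
very few bits. An optimal channel therefore has few of them. Let
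\[
\Phi(\rho)=\rho^4(1+\rho/\sqrt t)^{19},
\qquad M=\E\sum_i\Phi(|u_i|).
\]

\begin{lemma}
\label{lem:long}
$M\le CKnh^4T^{9/5-d/2}=CK\theta^2\omega T^{-1/5}$.
\end{lemma}
\begin{IEEEproof}
Fix $\rho\in[2h,\diam\Omega]$ and put $m=n\rho^d\ge2$. Call $i$ \emph{long} if
$|u_i|\ge\rho$, and let $L(\rho)$ be the expected number of long indices.

\emph{A correction.} Partition space into congruent cubic cells of diameter
$\rho/100$. Give each long $i$ a direction $v$, one of the $2d$ signed
coordinate vectors, with $u_i\cdot v\ge|u_i|/2$. For each cell and direction,
the encoder sends the number of long indices that have this direction and have
$\hat X_i$ in this cell. In each cell the decoder selects disjoint sets of
reproduction points of the announced sizes, by any fixed rule, and shifts the
set for $v$ by $\rho v/2$.

The decoder may select the wrong points, so we rematch within each cell. Give
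every long index a point shifted in its direction. Every other index keeps its
partner unless that partner was shifted, in which case it takes a remaining
unshifted point. There are at most as many of these displaced indices as long
ones. Rematching changes a displacement by at most $\rho/100$. The cost of a
long index thus changes by at most
\[
-\tfrac12\rho|u_i|+\tfrac1{50}\rho|u_i|+(0.51\rho)^2\le-0.21\rho^2 ,
\]
and that of a displaced index by at most $0.03\rho^2$. The expected distortion
falls by at least $\rho^2L(\rho)/6$. The mutual information rises by at most
the entropy $H$ of the message. Using the corrected channel at any level
$\tau\le\theta$ gives
\begin{equation}
\label{eq:repair}
\tfrac16\rho^2L(\rho)\le\Lambda_n(\theta)-\Lambda_n(\tau)+2\tau H .
\end{equation}

\emph{The number of nonzero counts.} For long $i$, let $B_i$ be the ball of
radius $|u_i|/8$ about $(X_i+\hat X_i)/2\in\Omega$. Suppose $X_j\in B_i$, and
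write $X_i-X_j=u_i/2+\zeta$ with $|\zeta|\le|u_i|/8$. Exchanging two partners
cannot lower the cost, so $(X_i-X_j)\cdot(\hat X_i-\hat X_j)\ge0$. This means
\[
(u_i/2+\zeta)\cdot u_j\ge(u_i/2+\zeta)\cdot(u_i/2-\zeta)
\ge\tfrac{15}{64}|u_i|^2 ,
\]
and hence $|u_j|\ge\frac38|u_i|\ge\rho/4$.

Call a ball \emph{sparse} if it is centered in $\Omega$, has radius
$r\in[\rho/8,\diam\Omega]$, and contains fewer than $c_0nr^d$ letters. A ball
with $r\in[r',2r')$ contains one of $O(r'^{-d})$ fixed balls of radius $r'/2$
centered in $\Omega$. By convexity, each of these has $\mu$-measure at least
$cr'^d$. Choose $c_0$ small, apply the Chernoff bound, and sum over dyadic
$r'$. The expected volume of the union of all sparse balls is then at most
$\sum_{r'}Ce^{-cnr'^d}\le Ce^{-cm}$.

Select disjoint balls greedily from the $B_i$, largest first. The cell
containing $\hat X_i$ lies in the fivefold enlargement of $B_i$, hence in the
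sevenfold enlargement of a selected ball. The selected balls that are not
sparse have total volume at most $Cn^{-1}\#\{j:|u_j|\ge\rho/4\}$. A cell has
volume $cm/n$. Therefore the expected number of nonzero counts in the message
is at most $C(L(\rho/4)+ne^{-cm})/m$.

\emph{The entropy.} There are at most $Cn/m$ counts. Code each with the
distribution that gives mass $1-m^{-30}$ to $0$ and mass
$m^{-31}(1-1/m)^{j-1}$ to $j\ge1$. The respective lengths are at most
$2m^{-30}$ and $31\log m+2j/m$. The counts have expected sum $L(\rho)$, so
\[
H\le C\frac{\log m}{m}L(\rho/4)+Cnm^{-31}.
\]
Take $\tau=\tau_\rho:=\min\{\theta,h^2(\rho/h)^{d+3/2}\}$, which is at most
$\rho^2m(h/\rho)^{1/2}$. Then \eqref{eq:repair} becomes
\begin{equation}
\label{eq:tail}
L(\rho)\le\frac{12}{\rho^2}\int_{\tau_\rho}^\theta I_n(s)\,ds
+C\Bigl(\frac h\rho\Bigr)^{1/2}\log\Bigl(\frac\rho h\Bigr)L(\rho/4)
+Cn\Bigl(\frac h\rho\Bigr)^{30}.
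\end{equation}
This holds trivially for $\rho>\diam\Omega$, $\rho\ge2h$, where $L(\rho)=0$.

\emph{Summing over scales.} Let $\rho_j=2^jh$ for $j\ge j_0\ge1$. Since
$16\Phi(\rho)\le\Phi(2\rho)\le2^{23}\Phi(\rho)$,
\[
M\le n\Phi(\rho_{j_0})+C\sum_j\Phi(\rho_j)L(\rho_j),
\qquad
\sum_j\Phi(\rho_j)L(\rho_j/4)\le CM,
\]
with constants independent of $j_0$. Insert \eqref{eq:tail} in the first
inequality. For a large fixed $j_0$, the middle term of \eqref{eq:tail}
contributes at most $M/2$. The last term and $n\Phi(\rho_{j_0})$ contribute at
most $Cnh^4$, because $\Phi(\rho)\le Ch^4(\rho/h)^{23}$ for $\rho\ge h$. The
first term vanishes unless $\rho_j<\sqrt t$, and then
$\Phi(\rho_j)\le C\rho_j^4$. For $s<\theta$, the condition $\tau_{\rho_j}\le s$
means $\rho_j^2\le h^2(s/h^2)^\alpha$. Thus
\[
M\le Cnh^4+C\int_{h^2}^\theta h^2(s/h^2)^\alpha I_n(s)\,ds
\le CKnh^4\Bigl(1+\int_1^Ts^{\alpha-d/2}ds\Bigr).
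\]
The lemma follows from $\alpha\le4/5$ and $d/2<9/5$.
\end{IEEEproof}

\subsection{Linearization}
Define the coefficients of the source and of the reproduction by
\[
Z_k=n^{-1/2}\sum_i\varphi_k(X_i),\qquad
Z_k'=n^{-1/2}\sum_i\varphi_k(\hat X_i).
\]
These are functions of $X$ and of $Y$, respectively. Define the errors
$\epsilon_k$ and $\epsilon_k'$ by
\begin{align}
U_k&:=n^{-1/2}\sum_ie_k(X_i)\cdot u_i=\sigma_k(Z_k-Z_k')+\epsilon_k,
\label{eq:U}\\
U_k'&:=n^{-1/2}\sum_ie_k(\hat X_i)\cdot u_i=\sigma_k(Z_k-Z_k')+\epsilon_k',
\label{eq:Uprime}
\end{align}
and put $\delta_k=(\|\epsilon_k\|+\|\epsilon_k'\|)/\sqrt\theta$.

\begin{lemma}
\label{lem:linear}
$\sum_kw_k\delta_k^2/a_k\le CK\omega T^{-1/5}$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:long}, it suffices to prove
$\E\sum_kw_k\sigma_k^2\epsilon_k^2\le C(M+nh^4)$ and the same bound for
$\epsilon_k'$. By duality, $\sum_kw_k\sigma_k^2\epsilon_k^2$ is the supremum
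of $n^{-1}\mathcal E(\xi)^2$, where
\[
\mathcal E(\xi)=\sum_i\bigl[\nabla\xi(X_i)\cdot u_i-\xi(X_i)+\xi(\hat X_i)\bigr]
\]
and $\xi=\sum_kb_ke^{-t\lambda_k}\sigma_k^2\varphi_k$ ranges over finite sums
with $\sum_kb_k^2=1$. For $\epsilon_k'$ the gradient is taken at $\hat X_i$,
and the rest of the argument is identical. By (P2), $\|\xi\|_{H^2}\le C$ and
$\|\xi\|_{H^4}\le C/t$.

Cover $\Omega$ by $O(t^{-d/2})$ grid cubes $Q$ of side $\sqrt t$, and let
$g_Q=\sup_{Q\cap\Omega}|\nabla^2\xi|$. Extend $\xi$ to $\mathbb R^d$ with
comparable $H^2$ and $H^4$ norms, and apply the Sobolev inequality in each
cube. Since $d\le3$,
\[
\sum_Qg_Q^2\le Ct^{-d/2}\bigl(\|\xi\|_{H^2}^2+t^2\|\xi\|_{H^4}^2\bigr)
\le Ct^{-d/2}.
\]
Write $i\sim Q$ if $\dist(X_i,Q)\le|u_i|$, and put $r_i=1+|u_i|/\sqrt t$. Each
$i$ is related to at most $Cr_i^3$ cubes. Put
\[
n_Q=\sum_i\bigl(1+\dist(X_i,Q)/\sqrt t\bigr)^{-4}\ge\sum_{i\sim Q}r_i^{-4},
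\qquad \bar n=nt^{d/2}\ge1 .
\]
Taylor's formula gives $|\mathcal E(\xi)|\le\sum_Qg_Q\sum_{i\sim Q}|u_i|^2$.
Two uses of the Cauchy--Schwarz inequality give a bound that does not depend
on $\xi$:
\begin{equation}
\label{eq:CS}
n^{-1}\mathcal E(\xi)^2\le\frac C{\bar n}\sum_Q\sum_{i\sim Q}n_Q|u_i|^4r_i^4 .
\end{equation}
The variable $n_Q$ is a sum of independent $[0,1]$-valued terms and has mean
at most $C\bar n$. Hence $\E e^{n_Q}\le e^{C\bar n}$, and
$\E[n_Q^3\one\{n_Q>C_0\bar n\}]\le Ce^{-\bar n}$ for a suitable $C_0$. Cubes
with $n_Q\le C_0\bar n$ contribute at most $CM$ to the expectation of the
right side of \eqref{eq:CS}. For the other cubes, use
\[
n_Q|u_i|^4r_i^4\le t^2n_Q^2r_i^{-4}+t^{-2}|u_i|^8r_i^{12}
\le t^2n_Q^2r_i^{-4}+|u_i|^4r_i^{16}.
\]
They contribute at most $Ct^{2-d/2}e^{-\bar n}+CM$. Finally,
$t^{2-d/2}e^{-\bar n}=nh^4\bar n^{4/d-1}e^{-\bar n}\le Cnh^4$.
\end{IEEEproof}

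\subsection{Waterfilling in One Mode}
We attach two numbers to each mode. Let
\[
S_k=n^{-1/2}\sum_ie_k(X_i)\cdot s_i,\qquad \hat Z_k=\E[Z_k\mid Y],\qquad
x_k=\sigma_k^2\E S_k^2,\qquad z_k=\E\hat Z_k^2\in[0,1].
\]
Thus $x_k$ is a Fisher information and $z_k$ is a fraction of explained
variance. For Gaussian reverse waterfilling one would have
$a_kx_k=z_k=(1-a_k)^+$. The next lemma gives the two inequalities that we
need. In it,
$g_k=\bigl(n^{-1}\E\sum_i|e_k(X_i)-e_k(\hat X_i)|^2\bigr)^{1/2}$.

\begin{lemma}
\label{lem:mode}
For every $k$ and every $\eta\in(0,1/4]$,
\begin{align}
a_kx_k&\le(1-a_k)^++C\eta\one\{a_k<2\}+4\delta_k^2/\eta^2,\label{eq:x}\\
1-z_k&\le a_k(1+g_k+\delta_k)^2.\label{eq:z}
\end{align}
\end{lemma}
\begin{IEEEproof}
Drop the index $k$. Lemma~\ref{lem:opt}(c) gives
$\|U'\|\le\sqrt\theta(1+g)$. Since $1-z=\|Z-\hat Z\|^2\le\|Z-Z'\|^2$,
\eqref{eq:z} follows from \eqref{eq:Uprime}.

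Lemma~\ref{lem:opt}(c) also gives $\E[U'\mid Y]=0$, that is,
$\sigma Z'=\sigma\hat Z+\E[\epsilon'\mid Y]$. Lemma~\ref{lem:opt}(a) gives
$\theta S=\E[U\mid X]-U$. Together with \eqref{eq:U}, these show that
\[
\|\theta S-V\|\le\sqrt\theta\,\delta,
\qquad\text{where }V=\sigma\bigl(\hat Z-\E[\hat Z\mid X]\bigr).
\]
Let $\beta=\|V\|/\sqrt\theta$. We have $\E[S\mid X]=0$, and
Lemma~\ref{lem:opt}(b) gives $\E[S\mid Y]=\hat Z/\sigma$. Hence $\E[SV]=z$.
Also $\|\E[\hat Z\mid X]\|\ge\E[\hat ZZ]=z$, so
$\|V\|^2\le\sigma^2z(1-z)$. Since $ax=\theta\E S^2$, we obtain
\[
\sqrt{ax}\le\beta+\delta,\qquad|z-\beta^2|\le\beta\delta,\qquad
a\beta^2\le z(1-z).
\]
If $\delta\ge\eta\beta$, the first relation gives $ax\le4\delta^2/\eta^2$.
Otherwise $\beta>0$ and $(1-\eta)\beta^2\le z\le(1+\eta)\beta^2$. The third
relation then gives $0<z\le1-a/(1+\eta)$. So $a<2$ and
\[
ax\le\frac{(1+\eta)^2}{1-\eta}\,z\le(1-a)^++C\eta ,
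\]
which completes the proof of \eqref{eq:x}.
\end{IEEEproof}

\section{Information in an Exchangeable Sample}
\label{sec:info}
The modes are neither independent nor Gaussian, and their number may be almost
as large as $n$. Nevertheless, their informations nearly add. To show this we
reveal the letters one at a time, as in information-theoretic proofs of finite
de Finetti theorems~\cite{BGK}. Each coefficient of the predictive density is
the conditional expectation of either of two orthogonal variables. We combine
the two as in the Blachman--Stam proof of the Fisher information
inequality~\cite{Stam,Blachman}.

Set $\eta=T^{-1/20}$, and suppose $T$ is large enough that $\eta\le1/4$. Since
$T\le n^{5/2}$, we have $\eta n\ge1$. Let
$v_k=\sigma_k^2\E(e_k(X_1)\cdot s_1)^2$.

\begin{lemma}
\label{lem:info}
With this notation,
\begin{align}
I_n(\theta)&\le(\tfrac12+\eta)\sum_kw_k\log(1+x_k)+\sum_kw_k\log(1+\eta x_k)
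\notag\\
&\qquad+C\log T\sum_kw_k\min\{1,v_k\}+CtJ+CnT^{-3},\label{eq:upper}\\
I_n(\theta)&\ge(\tfrac12-\eta)\sum_kw_k\log^+\frac1{1-z_k+2\eta}-CnT^{-3}.
\label{eq:lower}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $0\le m<n$, write $l=n-m$ and let $\mathcal F_m$ be generated by
$X_1,\ldots,X_m$ and $Y$. Let $p_m$ be the conditional density of $X_{m+1}$
given $\mathcal F_m$, relative to $\mu$. By exchangeability, it is also the
conditional density of every $X_j$ with $j>m$. The chain rule gives
$I_n(\theta)=\sum_m\E\Ent(p_m)$. Moreover,
$\nabla\log p_m(X_{m+1})=\E[s_{m+1}\mid\mathcal F_{m+1}]$, so the expected
Fisher information of $p_m$ is at most $J/n$. By \eqref{eq:smooth},
\begin{equation}
\label{eq:chain}
0\le I_n(\theta)-\sum_m\E\Ent(P_tp_m)\le CtJ .
\end{equation}
Put $b_{k,m}=\int\varphi_kp_m\,d\mu$ and
\[
\chi_m=\E\int(P_tp_m-1)^2d\mu=\sum_kw_k\E b_{k,m}^2 .
\]

\emph{Comparing entropy with $\chi_m$.} For each $x\in\Omega$,
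\[
P_tp_m(x)-1=\E\Bigl[\frac1l\sum_{j>m}(k_t(x,X_j)-1)\Bigm|\mathcal F_m\Bigr].
\]
The summands are i.i.d.\ and centered. Their magnitude and their variance are
both at most $Ct^{-d/2}\le Cn$. Hence $\chi_m\le Cn/l$. By Jensen's
inequality,
\begin{equation}
\label{eq:crude}
\E\Ent(P_tp_m)\le\log(1+\chi_m)\le\min\{\chi_m,\ C\sqrt{n/l}\}.
\end{equation}
If $l\ge\eta n$, then $t^{-d/2}/l\le\eta^{-1}T^{-\alpha d/2}\le T^{-7/20}$,
because $\alpha d/2\ge2/5$. The inequalities of Jensen and Rosenthal then give
$\E|P_tp_m(x)-1|^{24}\le CT^{-84/20}$. For every real $p\ge0$,
\[
\bigl|p\log p-p+1-\tfrac12(p-1)^2\bigr|\le\eta(p-1)^2+\eta^{-22}|p-1|^{24}.
\]
This follows from Taylor's formula when $|p-1|\le\eta$, and from
$0\le p\log p-p+1\le(p-1)^2$ otherwise. Therefore
\begin{equation}
\label{eq:fine}
\bigl|\E\Ent(P_tp_m)-\tfrac12\chi_m\bigr|\le\eta\chi_m+CT^{-3}
\qquad(l\ge\eta n).
\end{equation}

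\emph{Upper bound.} Consider the averages
\[
A=\frac1l\sum_{j>m}\varphi_k(X_j),\qquad
A'=\frac{\sigma_k}l\sum_{j>m}e_k(X_j)\cdot s_j .
\]
By Lemma~\ref{lem:opt}(b), both have conditional expectation $b_{k,m}$ given
$\mathcal F_m$. They are orthogonal, because $\E[A'\mid X]=0$. Clearly
$\E A^2=1/l$. The variables $\sigma_ke_k(X_j)\cdot s_j$ are exchangeable, with
second moment $v_k$ and cross moment $(x_k-v_k)/(n-1)\le x_k/(n-1)$. Hence
$\E A'^2\le y:=x_k/n+v_k/l$. It follows that
\[
\E b_{k,m}^2\le\min_\beta\E(\beta A+(1-\beta)A')^2\le\frac y{1+ly}
\le\frac{x_k}{n+lx_k}+\frac{\min\{1,v_k\}}l ,
\]
where the last step uses the subadditivity of $y\mapsto y/(1+ly)$.

Split the sum in \eqref{eq:chain} into three ranges. For $l\le nT^{-6}$, the
second bound in \eqref{eq:crude} gives a total of at most $CnT^{-3}$. For
$nT^{-6}<l<\eta n$, use the first bound in \eqref{eq:crude}. For
$l\ge\eta n$, use \eqref{eq:fine}. Now \eqref{eq:upper} follows from
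\[
\sum_{1\le l\le\beta n}\frac{x}{n+lx}\le\log(1+\beta x),
\qquad
\sum_{nT^{-6}<l\le n}\frac1l\le1+6\log T .
\]

\emph{Lower bound.} Exchangeability gives
$\E[\hat Z_k\varphi_k(X_i)]=z_k/\sqrt n$ for every $i$. The variable
$W=\hat Z_k-z_kn^{-1/2}\sum_{i\le m}\varphi_k(X_i)$ is
$\mathcal F_m$-measurable. It satisfies $\E W^2=z_k-z_k^2m/n$ and
$\E[Wb_{k,m}]=\E[WA]=z_k/\sqrt n$. By the Cauchy--Schwarz inequality,
$\E b_{k,m}^2\ge z_k/(n-z_km)$. This bound increases with $m$, so comparison
with an integral gives
\[
\sum_{m=1}^{n-\lceil\eta n\rceil}\E b_{k,m}^2\ge\log^+\frac1{1-z_k+2\eta}.
\]
Combining this with \eqref{eq:chain} and \eqref{eq:fine} proves
\eqref{eq:lower}.
\end{IEEEproof}

\section{Coding at Sublinear Rates}
\label{sec:sublinear}

\subsection{The Rate at a Given Water Level}
In each error term above, the unknown $K$ is multiplied by a negative power of
$T$. This lets us bound $K$ and identify the rate in one step.

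\begin{thm}
\label{thm:main}
For a regular source in dimension $d\le3$, there is a constant $C$ with the
following property. For every $n$, every $\theta\in[n^{-2/d},\sqrt n]$, and
every test channel attaining $\Lambda_n(\theta)$,
\[
\Bigl|I(X;Y)-\frac12\sum_{k\ge1}\log^+\frac1{\theta\lambda_k}\Bigr|
\le C\,\theta^{-d/2}\,(n^{2/d}\theta)^{-1/80}.
\]
\end{thm}
\begin{IEEEproof}
First suppose $\eta=T^{-1/20}\le1/4$. Call a quantity \emph{negligible} if it
is at most $CK\omega T^{-1/80}$. By (P1),
$\sum_{a_k<2}a_k^{-1/4}\le C\omega$. Hence
\begin{equation}
\label{eq:sums}
R_*(\theta)\le C\omega,\qquad
\sum_{a_k<1}\log(1+2\eta/a_k)\le C\eta^{1/4}\omega ,
\end{equation}
and the second quantity is negligible. So is $nT^{-3}\le\omega T^{-3/2}$.

\emph{Upper bound.} Let $\Delta_k$ be the sum of the last two terms in
\eqref{eq:x}, divided by $\max\{1,a_k\}$. Then
\[
\log(1+x_k)\le\log^+\frac1{a_k}+\Delta_k,\qquad
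\log(1+\eta x_k)\le\one\{a_k<1\}\log\Bigl(1+\frac\eta{a_k}\Bigr)+\Delta_k .
\]
By Lemma~\ref{lem:linear},
$\sum_kw_k\Delta_k\le C\eta\omega+CK\omega T^{-1/10}$. Thus the first line of
\eqref{eq:upper} is at most $R_*(\theta)$ plus a negligible quantity.

By \eqref{eq:second},
$tJ\le CK\omega T^{\alpha-(5-d)/4}\le CK\omega T^{-1/18}$.

It remains to bound the sum involving $v_k$. Put $\lambda_*=\eta/\theta$. The
modes with $\lambda_k\le\lambda_*$ contribute at most
$N(\lambda_*)\le C\eta^{1/2}\omega$. By \eqref{eq:local},
$\sum_{\lambda<\lambda_k\le2\lambda}v_k\le C\lambda^{d/2-1}J/n$. For
$\lambda\ge\lambda_*$ we have
$\lambda^{d/2-1}\le\lambda_*^{(d-3)/2}\lambda^{1/2}$. Summing over dyadic
$\lambda$ and using \eqref{eq:second},
\[
\sum_{\lambda_k>\lambda_*}w_kv_k\le C\lambda_*^{(d-3)/2}t^{-1/2}J/n
\le CK\omega\,\eta^{-1}T^{(3-d)/4-1/2-\alpha/2}
\le CK\omega\,\eta^{-1}T^{-2/9}.
\]
Both contributions remain negligible after multiplication by $\log T$.

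\emph{Lower bound.} Keep only the modes with $a_k<1$ in \eqref{eq:lower}. For
them, $w_k\ge1-2t/\theta\ge1-2T^{-1/5}$, and \eqref{eq:z} gives
\[
\log\frac1{1-z_k+2\eta}\ge\log\frac1{a_k}-\log\Bigl(1+\frac{2\eta}{a_k}\Bigr)
-2\eta-\frac{g_k^2+\delta_k^2}\eta .
\]
By \eqref{eq:local}, convexity of $\Omega$, and \eqref{eq:second},
\[
\sum_{a_k<1}g_k^2\le C\theta^{-1-d/2}D/n\le CK\omega T^{-1/2}.
\]
By Lemma~\ref{lem:linear}, $\sum_{a_k<1}w_k\delta_k^2\le CK\omega T^{-1/5}$.
With \eqref{eq:sums}, every loss relative to $R_*(\theta)$ is negligible.

\emph{Bounding $K$.} We have proved, for $T\ge4^{20}$, that
\begin{equation}
\label{eq:boot}
|I_n(\theta)-R_*(\theta)|\le CK\omega T^{-1/80}.
\end{equation}
Choose a constant $T_0\ge4^{20}$ with $CT_0^{-1/80}\le1/2$. If $T\ge T_0$,
then $I_n(\theta)/\omega\le C+K/2$. If $1\le T\le T_0$, then \eqref{eq:type}
gives $I_n(\theta)/\omega\le CT_0^{d/2}$. Taking the supremum over $\theta$
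gives $K\le C+K/2$. Since $K$ is finite, $K\le2C$. The theorem now follows
from \eqref{eq:boot} for $T\ge T_0$, and by enlarging the constant for
$T<T_0$.
\end{IEEEproof}

\subsection{The Distortion-Rate Function}
To integrate Theorem~\ref{thm:main} we need a bound at very high water levels.
By (P4) and Lemma~\ref{lem:opt}(a), for every $\theta>0$,
\begin{equation}
\label{eq:LSI}
I_n(\theta)\le C_1J\le C_1D_n(0)/\theta^2 .
\end{equation}
For fixed $n$ the distortion is bounded, so Pinsker's inequality shows that
$\Lambda_n(\theta)\to D_n(0)$ as $\theta\to\infty$. Integrating
\eqref{eq:LSI} from $4C_1$ to infinity gives $D_n(0)\le2\Lambda_n(4C_1)$.
By \eqref{eq:second} with $K\le C$, it follows that
\begin{equation}
\label{eq:order}
D_n(0)=O(1),\ O(\log n),\ O(n^{1/3})\quad\text{for }d=1,2,3,
\text{ respectively}.
\end{equation}

\begin{thm}
\label{thm:gain}
For a regular source and any sequence of rates $0\le R=o(n)$,
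\[
D_n(R)=D_n(0)-G(R)+
\begin{cases}
o(1),&d=1,2,\\
o\bigl((1+R)^{1/3}\bigr),&d=3,
\end{cases}
\]
with $G$ as in \eqref{eq:water}. In particular, $D_n(0)-D_n(R)\to G(R)$ for
each fixed $R$ in all three dimensions.
\end{thm}
\begin{IEEEproof}
By convex duality, $D_n(R)=\sup_{\theta>0}\{\Lambda_n(\theta)-2\theta R\}$.
Hence
\[
D_n(0)-D_n(R)=\inf_{\theta>0}\Bigl\{2\theta R+2\int_\theta^\infty I_n\Bigr\}.
\]
Direct integration shows that the same expression with $R_*$ in place of $I_n$
equals $G(R)$. Let $\theta_R=c(1+R)^{-2/d}$, so that
$T_R:=\theta_R/h^2\to\infty$. If $c$ is small and $n$ is large, (P1) and
Theorem~\ref{thm:main} show that both $I_n(\theta_R)$ and $R_*(\theta_R)$
exceed $R$. Both infima may then be restricted to $\theta\ge\theta_R$, so they
differ by at most $2\int_{\theta_R}^\infty|I_n-R_*|$.

The range $\theta>\sqrt n$ contributes $o(1)$, by \eqref{eq:LSI} and
\eqref{eq:order}. By Theorem~\ref{thm:main}, the rest is $O(T_R^{-1/80})$ for
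$d=2$ and $O(\theta_R^{-1/2}T_R^{-1/80})$ for $d=3$. For $d=1$, the integrand
tends to zero pointwise and is at most $C\min\{\theta^{-1/2},\theta^{-2}\}$,
so dominated convergence applies.
\end{IEEEproof}

For the unit square, $\lambda_1=\lambda_2=\pi^2$ and $\lambda_3=2\pi^2$. Thus
$G(R)=2\pi^{-2}(1-e^{-R})$ for $R\le\log2$. At one bit this is $1/\pi^2$, as
claimed in the opening. In general, $G$ determines $R_*$ by duality, and
$-2\theta R_*'(\theta)=N(1/\theta)$ almost everywhere. So the whole spectrum
can be recovered from the limiting tradeoff.

\section{Coding at Linear Rates and Explicit Laws}
\label{sec:linear}

\subsection{A Zador-Type Formula}
When the rate is proportional to $n$, the code resolves individual points and
the problem becomes local. We cut space into cubes, as in high-resolution
quantization~\cite{Zador} and in subadditive treatments of
matching~\cite{GT}. Points matched across the faces of the cubes cause little
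trouble here, because the encoder can afford to identify them.

\begin{thm}
\label{thm:zador}
For each $d\le3$ there is a nonnegative, nondecreasing, concave function
$\psi_d$ on $(0,\infty)$ such that, for every regular source and every $T>0$,
\[
\lim_{n\to\infty}n^{2/d-1}\Lambda_n(Tn^{-2/d})
=\mathcal L(T):=\int_\Omega f^{1-2/d}\,\psi_d(Tf^{2/d})\,dx .
\]
Consequently, $n^{2/d-1}D_n(rn)\to\sup_{T>0}\{\mathcal L(T)-2Tr\}$ for every
$r>0$.
\end{thm}
\begin{IEEEproof}
Constants in this proof may depend on $T$. Dilate space by $1/h$. The water
level becomes $T$, and the optimal value becomes
$\Lambda=\Lambda_n(Th^2)/h^2$. Fix $\ell\ge2$, let $n$ be large, and take a
grid of cubes $Q$ of side $\ell$. Let $X_Q$ be the multiset of letters in $Q$,
let $N_Q$ be its size, and write $\mathbf N=(N_Q)$. Let $\Lambda_Q(j)$ be the
optimal value at level $T$ for $j$ i.i.d.\ letters conditioned to lie in $Q$.
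We claim that, for some translate of the grid,
\begin{equation}
\label{eq:cubes}
\Bigl|\Lambda-\sum_Q\E\Lambda_Q(N_Q)\Bigr|\le Cn\frac{\log\ell}\ell .
\end{equation}

For the upper bound on $\Lambda$, send $\mathbf N$ and code each cube
separately. There are $O(n\ell^{-d})$ counts, each with mean $O(\ell^d)$, so
$H(\mathbf N)\le Cn\ell^{-d}\log\ell$. This works for every translate.

For the lower bound, take an optimal channel. For each point of $Y$, record
the difference in $\mathbb Z^d$ between the index of its partner's cube and
the index of its own cube. By \eqref{eq:type}, $\E\sum_i|u_i|\le Cn$. Averaging
over translates, we find a grid for which the expected total $\ell^1$ norm of
these $n$ differences is at most $Cn/\ell$. The maximum-entropy bound for
integer variables then shows that the record $\Delta$ has entropy at most
$Cn\ell^{-1}\log\ell$. The pair $(Y,\Delta)$ determines the multiset $Y_Q$ of
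partners of $X_Q$, for every $Q$. The $X_Q$ are independent given
$\mathbf N$, so
\[
I(X;Y)+H(\Delta)\ge I(X;(Y_Q)\mid\mathbf N)\ge\sum_QI(X_Q;Y_Q\mid\mathbf N).
\]
Also $F(X,Y)\ge\sum_QF(X_Q,Y_Q)$. Applying the definition of $\Lambda_Q$
conditionally on $\mathbf N$ proves \eqref{eq:cubes}.

Now let $n\to\infty$ with $\ell$ fixed. Since $0\le\Lambda_Q(j)\le jd\ell^2$,
the cubes meeting the boundary contribute $o(n)$. In an interior cube near
$x/h$, the count tends to a Poisson variable of mean $f(x)\ell^d$, and the
conditional density tends to the uniform one, uniformly in $x$. By
\eqref{eq:dual}, whose integrand lies in $[0,jd\ell^2]$, $\Lambda_Q(j)$ is
continuous under total variation convergence of the source. Let
$\ell^d\Psi_\ell(a,T)$ be the optimal value for $j$ uniform letters in a cube
of side $\ell$, averaged over $j\sim\operatorname{Poisson}(a\ell^d)$. We obtain
\[
\limsup_{n\to\infty}\Bigl|\frac\Lambda n-\int_\Omega\Psi_\ell(f(x),T)\,dx\Bigr|
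\le C\frac{\log\ell}\ell .
\]
For the uniform source on the unit cube, this shows that $\Psi_\ell(1,T)$ is
Cauchy as $\ell\to\infty$. Call its limit $\psi_d(T)$. The functions
$\Psi_\ell(1,\cdot)$ are nonnegative, nondecreasing, and concave, so the
convergence is locally uniform in $T$. Dilation gives
$\Psi_\ell(a,T)=a^{1-2/d}\Psi_{\ell a^{1/d}}(1,Ta^{2/d})$. Letting
$\ell\to\infty$ proves the first assertion.

For the second, use $D_n(rn)=\sup_\theta\{\Lambda_n(\theta)-2\theta rn\}$.
Theorem~\ref{thm:main} restricts the supremum to bounded $T$. By monotonicity
of $\Lambda_n$, excluding $T<\epsilon$ changes the normalized supremum by at
most $2\epsilon r$. On the remaining compact interval, the concave functions
converge uniformly.
\end{IEEEproof}

\subsection{Explicit Laws}
Weyl's law depends only on the volume of $\Omega$. As a result, the leading
effect of rate is the same for all regular sources with a given volume.

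\begin{thm}
\label{thm:laws}
There are universal constants $\gamma_2,\gamma_3\in(0,\infty)$ such that the
following hold for every regular source, as $n\to\infty$ with $R\to\infty$ and
$R=o(n)$.
\begin{enumerate}
\item[(a)] If $d=1$, then $D_n(0)\to\sum_k1/\lambda_k$ and
$D_n(R)\sim2|\Omega|^2/(\pi^2R)$.
\item[(b)] If $d=2$, then $D_n(0)-\frac{|\Omega|}{4\pi}\log n$ converges to a
finite limit, and
\[
D_n(R)=\frac1{4\pi}\int_\Omega\log\frac{\gamma_2\,n\,|\Omega|f(x)}R\,dx+o(1).
\]
\item[(c)] If $d=3$, then $D_n(0)\sim\gamma_3n^{1/3}\int_\Omega f^{1/3}dx$ and
\[
D_n(0)-D_n(R)\sim\Bigl(\frac{2|\Omega|^2R}{3\pi^4}\Bigr)^{1/3}.
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We use (P1) in the identities
\begin{equation}
\label{eq:weyl}
2R_*(\theta)=\int_0^{1/\theta}\frac{N(\lambda)}\lambda\,d\lambda,\qquad
G(R_*(\theta))=\int_0^{1/\theta}\frac{N(\lambda)}{\lambda^2}\,d\lambda
=2\theta R_*(\theta)+2\int_\theta^\infty R_* .
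\end{equation}

(a) Here $\Lambda_n(h^2)=O(1/n)$. The dominated convergence argument in
Theorem~\ref{thm:gain} gives $D_n(0)\to2\int_0^\infty R_*=\sum_k1/\lambda_k$.
As $\theta\to0$, $R_*(\theta)\sim|\Omega|/(\pi\sqrt\theta)$. By
Theorem~\ref{thm:main}, the maximizer of $\Lambda_n(\theta)-2\theta R$ has
order $R^{-2}$, and $\Lambda_n(\theta)\sim4|\Omega|\sqrt\theta/\pi$ uniformly
in that range. Maximizing gives the claim.

(b) As $\theta\to0$, \eqref{eq:weyl} gives
$R_*(\theta)\sim|\Omega|/(8\pi\theta)$ and
$G(R_*(\theta))=\frac{|\Omega|}{4\pi}\log\frac1\theta+g_0+o(1)$. The constant
$g_0$ depends on the source, and it is finite because of the power saving in
(P1). For fixed $T\ge1$, Theorem~\ref{thm:main}, \eqref{eq:LSI}, and
\eqref{eq:order} give
\[
D_n(0)=\Lambda_n(T/n)+2\int_{T/n}^\infty R_*+O(T^{-1/80})+o(1).
\]
Therefore, by Theorem~\ref{thm:zador} and \eqref{eq:weyl},
\[
D_n(0)-\frac{|\Omega|}{4\pi}\log n-g_0
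=\int_\Omega\Bigl[\psi_2(Tf)-\frac{1+\log T}{4\pi}\Bigr]dx+O(T^{-1/80})+o(1).
\]
The left side does not depend on $T$. Taking the uniform source on the unit
square shows that $\psi_2(T)-(\log T)/(4\pi)$ is Cauchy as $T\to\infty$. Call
its limit $\gamma$. For a general source, let $n\to\infty$ and then
$T\to\infty$ to obtain
\[
D_n(0)=\frac1{4\pi}\int_\Omega\log(e^{4\pi\gamma-1}nf)\,dx+g_0+o(1).
\]
Subtract $G(R)=\frac{|\Omega|}{4\pi}\log(8\pi R/|\Omega|)+g_0+o(1)$ and apply
Theorem~\ref{thm:gain}. The claim follows with
$\gamma_2=e^{4\pi\gamma-1}/(8\pi)$.

(c) As $\theta\to0$, \eqref{eq:weyl} gives
$R_*(\theta)\sim|\Omega|\theta^{-3/2}/(18\pi^2)$ and
$G(R_*(\theta))\sim|\Omega|\theta^{-1/2}/(3\pi^2)$. Eliminating $\theta$ and
applying Theorem~\ref{thm:gain} gives the second claim. For fixed $T\ge1$,
Theorem~\ref{thm:main}, \eqref{eq:LSI}, and \eqref{eq:order} give
\[
0\le D_n(0)-\Lambda_n(Th^2)\le Cn^{1/3}T^{-1/2}+o(1).
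\]
By \eqref{eq:order}, $\psi_3$ is bounded. Theorem~\ref{thm:zador} now gives
the first claim with $\gamma_3=\lim_{T\to\infty}\psi_3(T)$. This limit is
positive, since $D_n(0)\ge2\int_{Th^2}^{2Th^2}I_n\ge cn^{1/3}$ for a large
fixed $T$.
\end{IEEEproof}

Because the error in (b) is additive and vanishing, the formula can be
inverted. For uniform points in the unit square, the rate needed for total
distortion $D$ is asymptotic to $\gamma_2ne^{-4\pi D}$ throughout the range in
which this rate tends to infinity and is $o(n)$.

\section{Concluding Comments: From Matchings to Spectra}
\label{sec:end}

\subsection{Order Statistics}
For $d=1$ the best matching is given by sorting, and the centered order
statistics approach a weighted Brownian bridge; see~\cite{BL}. At a fixed
rate, Theorem~\ref{thm:gain} can be anticipated from this limit. The constant
$2/\pi^2$ in Theorem~\ref{thm:laws}(a) is the one Berger found for the Wiener
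process~\cite{BergerW}. For $d=2,3$ there is no sorting, and the Gaussian
model has infinite energy. These are the dimensions in which the argument of
this paper is essential.

\subsection{Random Matching}
The transport cost between a sample and its parent has been studied closely.
In our normalization, its planar mean is asymptotic to
$\frac{|\Omega|}{4\pi}\log n$~\cite{AST,AGT}, with an error of
$O(\log\log n)$ on the torus~\cite{GHO}. Theorem~\ref{thm:laws}(b) gives a
convergent constant term for a related but different quantity, the cost of
matching to the best fixed set of $n$ points.

Feng and Mordant~\cite{FM} recently showed that the fluctuations of the cost
to the uniform measure on the torus follow the linearized model for $d=2,3$,
and that $d=4$ is critical. Their proof also differentiates the cost in one
sample point and integrates by parts. Their reference measure is fixed. In
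source coding the reproduction is arbitrary and depends on the sample, which
is why we obtain its regularity from the optimality of the channel.

\subsection{Higher Dimensions and Other Sources}
The linearization error is controlled by $\E\sum_i|u_i|^4$, whose natural size
is $nh^4$. It must be small compared with $\theta^2\omega=nh^4T^{2-d/2}$. This
requires $d<4$, and we make no claim for $d\ge4$. Parents of unbounded support,
including the Gaussian, are also not covered. The function $\psi_d$ and the
constants $\gamma_2,\gamma_3$ are identified as limits but not evaluated. The
exponent $1/80$ has not been optimized.

\subsection{Summary}
For regular sources in up to three dimensions, an optimal test channel for a
large multiset spends asymptotically the rate that reverse waterfilling
prescribes, whenever the water level is large compared with the squared
spacing of the letters (Theorem~\ref{thm:main}). Hence the value of any
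sublinear rate is determined by a Laplace spectrum (Theorem~\ref{thm:gain}).
At linear rates the tradeoff is local and is described by one universal
function in each dimension (Theorem~\ref{thm:zador}). Joining the two regimes
gives an inverse law on the line, a logarithmic law in the plane, and a
cube-root law in space (Theorem~\ref{thm:laws}).

\end{document}
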